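# Nested Boxes Give a Short Proof That Adaptive Tuning Widths Are Sample Efficient

Claude

*Autonomous unpublished manuscript*

A Preprint

**Abstract**

A network of tuned neurons can learn a mapping from one bit of feedback per sample by starting with broad tuning curves and sharpening them. Meier, Dang-Nhu and Steger showed that their dynamic bump algorithm learns a Lipschitz mapping of $a$ variables to error $\varepsilon$ from $O(\varepsilon^{-a}\log n)$ samples, where $n$ is the number of neurons per dimension. Their proof carries seven properties through an induction. We give a proof that carries one: a small box of synapses around each point of the graph is never pruned. Accuracy needs no probabilistic argument, and the induction step follows from the nesting of the boxes. The proof covers the whole stated range of bump widths, which the original calculation does not, and it accounts for rounding to the neural grid.

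**Keywords** sample efficiency · population codes · synaptic pruning · Lipschitz mappings

## 1 Introduction

A learner that is told only whether its answer was good must share this information between similar situations if it is to learn quickly. Broadly tuned neurons provide such sharing, because one sample changes many synapses. They also limit precision, because nearby answers are hard to tell apart. Can a network have both speed and precision?

Meier, Dang-Nhu and Steger [1] answered this question for two neural populations joined by probabilistic synapses. Think of the first population as encoding the target of a robot arm and the second as encoding its joint angles. Their algorithm tries angles at random, keeps the synapses that mostly took part in good attempts, halves the tuning width, and repeats. Their main theorem [1, Theorem 2, formally Theorem 5] bounds the number of samples this takes.

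The proof in [1] is the only one we know. It sorts synapses into good and bad ones, and pairs of bumps into full, moderate and empty ones. It then tracks both sides of the region of surviving synapses, with boundary margins that accumulate over the phases.

Our contribution is to avoid describing this region. A synapse that survives has been rewarded, so any answer the network gives is accurate. It remains to show that the network still answers, and for this one box of live synapses per input is enough. A sample that lands in such a box activates only synapses in the box of the previous phase, and this inclusion drives the induction. The complete proof is in Sections A.2 and A.3 and uses no result of [1].

## 2 Results

We state the theorem informally here and precisely in Section A.1. As in the formal statement in [1], the values of the mapping keep a margin from the boundary of the output space.

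**Theorem 1 (Dynamic bump width).** *With high probability, the dynamic bump algorithm learns a Lipschitz mapping $f:[0,1]^a\to[0,1]^b$ from $O(\varepsilon^{-a}\log n)$ samples, with error below $\varepsilon$ at every input.*

The algorithm has a hyper-parameter $c$ that scales the length of each phase. An explicit value of $c$ works for all precisions down to the grid spacing. For fixed $\varepsilon$, and even for $\varepsilon\ge n^{-\gamma}$ with a suitable $\gamma>0$, every $c>0$ works, including the value printed in [1].

Our value of $c$ for all precisions is larger than the one in [1]. Some change is unavoidable, because with the printed value the statement is false at the finest precision. Section A.4 gives a counterexample. It also recovers the constant of the original calculation in the range where that calculation applies. That section is not needed for Theorem 1.

## 3 Methods

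The model and the algorithm are those analyzed in the supplementary material of [1]. We write $a,b,\kappa$ for the parameters called $d_A,d_B,c_k$ there, and put
$$d=a+b,\qquad D=\sqrt a+\sqrt b .$$

### 3.1 Bump coding scheme

The input population is $A=[n]^a$, the output population is $B=[n]^b$, and the synapses are the points of $A\times B$. Lengths are in grid units, so precision $\varepsilon$ becomes $\ell=\varepsilon n$. The *bump* of width $k$ around a neuron consists of the neurons of its population that differ from it by at most $k/2$ in each coordinate.

The target $f:A\to\mathbb R^b$ is $C$-Lipschitz for the Euclidean norms. A *sample* is a pair $w=(x,y)\in A\times B$, and its error is $L(w)=\|f(x)-y\|_2$. At width $k$, it *activates* all synapses from the bump of width $k/C$ around $x$ to the bump of width $k$ around $y$.

### 3.2 Activation distribution

A synapse is either *live*, with synaptic probability $1/2$, or *pruned*, with probability $0$. The input $x$ is uniform on $A$. The output $y$ is then drawn with probability proportional to $e^{m(x,y)/2}-1$, where $m(x,y)$ is the number of live synapses that $(x,y)$ activates. Our proof uses only that this weight increases with $m$ and vanishes at $m=0$.

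An output of positive weight is *possible*. An input without a possible output is *silent*, and drawing a silent input ends the run in failure.

### 3.3 The dynamic bump algorithm

Fix $0<\kappa\le 1/D$ and $c>0$, and set
$$\hat L_s=2^{-s}n,\qquad k_s=\kappa\hat L_s,\qquad M_s=\big\lfloor c\,(Cn/k_s)^a\log n\big\rfloor,\qquad T=\lceil\log_2(2n/\ell)\rceil .$$
Here $\log$ is the natural logarithm. Initially all synapses are live. Phase $s=1,\dots,T$ has three steps.

1. Set the counter of every synapse to $0$.
2. Draw $M_s$ independent samples at width $k_s$. A sample $w$ is *rewarded* if $L(w)<\hat L_s$. It adds $+1$ to the counters of the synapses it activates if it is rewarded, and $-1$ otherwise.
3. Permanently prune every synapse whose counter is at most $0$.

Where the pseudocode of [1] differs from the accompanying proof, as in the sign of the rewarded update and the stopping rule, we follow the proof.

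The run *succeeds* if it completes and afterwards, at every width $k\le k_T$, no input is silent and every possible output has error below $\ell$. The expected error, which is the measure used in [1], is then also below $\ell$.

## 4 Discussion

### 4.1 Relation to the original proof

We keep the following ideas from [1]: induction over phases, the observation that synapses near the graph are only ever rewarded, the fact that fully connected bumps are the most likely outputs, and a volume count followed by a union bound.

What changes is the invariant. The proof in [1] preserves a Euclidean tube that is as wide as the reward threshold allows. We preserve only boxes of the shape and size of one activation, and we take accuracy out of the induction. Bad synapses, the classification of bumps and the accumulating margins are then unnecessary.

The smaller invariant also closes a gap. With $\hat d=D/2$, the proof of Property 3 in [1, Section A.4] needs
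$$\hat L_s-\hat dk_s\le \hat L_{s-1}-\hat dk_{s-1}-2\hat dk_s .$$
This is equivalent to $\kappa\le 2/(3D)$, whereas the theorem allows $\kappa\le1/D$. Our argument needs only the latter condition.

### 4.2 Related work in machine learning

Mel and Omohundro [2] already adapted receptive fields during learning. Mao, Paes Leme and Schneider [3] learn real-valued Lipschitz functions from binary feedback that says whether a guess is too high.

Showing that the optimum is never eliminated and that all survivors are good is a standard pattern for elimination algorithms [4]. It appears for Lipschitz bandits with halving cubes in [5]. Balls in the product of the input and output spaces are used in [6]. These learners choose their queries directly, whereas here the surviving synapses determine the queries. Replacing many boxes by a small family of test boxes, as in the last paragraph of Section A.3, is standard in work on dispersion [7].

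### 4.3 Conclusion

The guarantee rests on two facts: survivors have been rewarded, and the boxes around the graph are nested. We do not determine the best value of $c$. In particular, we leave open whether the value printed in [1] suffices for every sequence of precisions with $\ell\to\infty$.

# Supplementary Material

## A Mathematical analysis

### A.1 Formal statement of the theorem

The parameters $a,b,C,\kappa,c$ are fixed, and *with high probability* refers to $n\to\infty$, uniformly in $f$. Let $v(r)$ be the volume of a Euclidean ball of radius $r$ in $\mathbb R^b$, and put
$$V=\max\{(4/\kappa)^b,\ v(4/\kappa+4D)\},\qquad c_0=\max\{2,\ \kappa/(2C)\}^a\,V .$$

**Theorem 2 (Dynamic bump width).** *Let $C,c>0$, $0<\kappa\le1/D$ and $1\le\ell\le n$. Let $f:A\to[\kappa n,(1-\kappa)n]^b$ be $C$-Lipschitz. Assume that $f$ takes values in $B$, as in [1], or that $\ell\ge4/\kappa$. The dynamic bump algorithm uses at most*
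$$\frac{c}{2^a-1}\Big(\frac{8C}{\kappa}\Big)^a\Big(\frac n\ell\Big)^a\log n$$
*samples. It succeeds with high probability in each of the following cases:*

*(a) $c\ge(d+1)c_0$, and $\ell$ is arbitrary;*

*(b) $c$ is arbitrary, and $\ell\ge n^{1-\gamma}$ with $\gamma=c/(2^{d+1}dc_0)$.*

For $f$ with values in $B$, the case $\ell=1$ is already exact learning.

### A.2 Notation and a preliminary lemma

On $\mathbb R^a\times\mathbb R^b$ we use the norm $\|(x,y)\|=\max\{C\|x\|_\infty,\|y\|_\infty\}$. At width $k$, a sample $w$ activates a synapse $z$ exactly when $\|z-w\|\le k/2$. The Lipschitz condition gives
$$|L(z)-L(w)|\le D\|z-w\|\qquad\text{for } z,w\in A\times\mathbb R^b, \tag{1}$$
and the condition on $\kappa$ says that $Dk_s\le\hat L_s$.

**Lemma 3 (Possible outputs are accurate).** *Suppose that after phase $s\ge1$ the output $y$ is possible for $x$ at width $k\le k_s$. Then*
$$L(x,y)<\hat L_s+D(k_s+k)/2\le2\hat L_s .$$

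*Proof.* The sample $(x,y)$ activates a live synapse. This synapse had a positive counter in phase $s$, so some rewarded sample $w$ of that phase activated it too. Thus $\|(x,y)-w\|\le(k_s+k)/2$, and (1) applies. □

Let $N_s$ be the largest number of possible outputs of any input during phase $s$. For $s\ge2$, Lemma 3 places the possible outputs for $x$ within distance $(2/\kappa+3D/2)k_s$ of $f(x)$. Putting a unit cube around each of them gives
$$N_s\le v\big((2/\kappa+3D/2)k_s+\sqrt b/2\big)\qquad(s\ge2). \tag{2}$$
Also $N_1=n^b=(2k_1/\kappa)^b$. With $h_s=\lceil k_s/2\rceil$, we therefore have $N_s\le Vh_s^b$ in every phase.

### A.3 Dynamic bump width

We prove Theorem 2. The sample bound follows by summing the geometric series in $M_s\le c(C2^s/\kappa)^a\log n$ and using $2^T<4n/\ell$. Since $2\hat L_T\le\ell$, Lemma 3 gives the required accuracy. It remains to show that no input falls silent.

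Write $g_x=(x,f(x))$ and define the *core* of $x$ in phase $s$ as the box
$$K_s(x)=\{z\in A\times B:\ \|z-g_x\|<k_s/2\}.$$
For $s\le T$ it contains the synapse from $x$ to a neuron nearest to $f(x)$, because either $f(x)\in B$ or $k_T>\kappa\ell/4\ge1$. So $x$ is not silent while its core is live. It suffices to maintain the following statement, which is true for $s=0$.

> **Invariant.** After phase $s$, all synapses in all cores $K_s(x)$ are live.

Condition on any history for which the invariant holds after phase $s-1$. The samples of phase $s$ are then independent and identically distributed. Fix $x\in A$ and $z\in K_s(x)$.

**Step 1: One activation keeps $z$ alive.** Any sample $w$ that activates $z$ has $\|w-g_x\|<k_s$. As $L(g_x)=0$, (1) gives $L(w)<Dk_s\le\hat L_s$. So the counter of $z$ can only increase. Moreover, $z$ is live at the start of the phase, since $K_s(x)\subseteq K_{s-1}(x)$.

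**Step 2: Every sample in the core is likely.** Let $w=(x',y)\in K_s(x)$. The synapses it activates are at distance less than $k_s=k_{s-1}/2$ from $g_x$. They lie in $K_{s-1}(x)$, so all of them are live. The bump around $y$ is not cut off by the boundary of $B$, since $k_s<\kappa n$. Hence no output for $x'$ activates more live synapses than $y$ does. A most likely output among at most $N_s$ has probability at least $1/N_s$, so $w$ has probability at least $1/(n^aN_s)$.

**Step 3: Many samples in the core activate $z$.** An open interval of length $k$ that contains an integer contains at least $\max\{1,\lceil k\rceil-1\}\ge\lceil k/2\rceil$ integers. If its center lies in $[n]$, at least $\min\{n,\lceil k/2\rceil\}$ of them lie in $[n]$. So there is a box $W$ with $z\in W\subseteq K_s(x)$ that has
$$h_s'=\min\{n,\lceil k_s/(2C)\rceil\}$$
points along each input coordinate and $h_s$ points along each output coordinate. Its diameter in our norm is below $k_s/2$, so every sample in $W$ activates $z$.

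By Steps 2 and 3, a sample falls in $W$ with probability at least
$$\frac{(h'_s)^a\,h_s^b}{n^aN_s}\ \ge\ \frac{(h'_s/n)^a}{V}\ =:\ p_s .$$
Since $k_s\le\kappa n/2$, we have $(Cn/k_s)^ap_s\ge1/c_0$. The probability that phase $s$ misses $W$ is thus at most
$$(1-p_s)^{M_s}\le e\,n^{-c/c_0}, \tag{3}$$
where the factor $e$ accounts for rounding $M_s$ down. By Step 1, this also bounds the probability that $z$ is pruned.

A union bound over the $n^d$ synapses and the $T$ phases shows that the invariant ever fails with probability at most $eTn^{d-c/c_0}$. In case (a) this is $O(n^{-1}\log n)$.

For case (b) we take the union bound over fewer events. Tile $A\times B$ by cells with $\lceil h'_s/2\rceil$ points along each input coordinate and $\lceil h_s/2\rceil$ along each output coordinate, discarding incomplete cells. There are $O(2^{sd})$ cells. Each box $W$ contains one, and that cell has probability at least $2^{-d}p_s$. As in (3), phase $s$ breaks the invariant with probability
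$$O(2^{sd}n^{-\eta}),\qquad \eta=c/(2^dc_0). \tag{4}$$
The sum over $s\le T$ is $O((n/\ell)^dn^{-\eta})=O(n^{-\eta/2})$. □

### A.4 The value of the constant

This section only compares constants. Two values of $c$ occur in [1]:
$$c'=2^a(d+1)\,v(2/\kappa+D/2),\qquad c''=2^a(d+1)\,v(2/\kappa+3D/2).$$
The algorithm there is printed with $c'$. Its proof uses $c''$, needs $\kappa\le2/(3D)$, and counts $k$ neurons along each side of a bump of width $k$, which is accurate for large $k$. The first part below recovers what that calculation gives. The second shows that neither value works for all precisions.

**Proposition 4.**

*(a) The conclusion of Theorem 2 also holds if $c\ge c''$, $\kappa\le2/(3D)$ and $\ell\to\infty$.*

*(b) Let $a=4$, $b=C=\ell=1$, $\kappa=1/32$, $n=2^r-1$ and $f\equiv(n+1)/2$. With $c=c'$ or $c=c''$, some input falls silent with high probability.*

*Proof of (a).* Repeat Section A.3 with cores of radius $k_s$ instead of $k_s/2$. A sample $w$ that activates a core synapse $z$ has $\|w-g_x\|<3k_s/2$, so it is rewarded. The synapses it activates are at distance less than $2k_s\le\kappa n$ from $g_x$. They lie in the previous core, and the output bump is not cut off. So Step 2 applies to every such $w$. We may take $W$ to be the whole box of samples that activate $z$, which has at least $(h'_s)^a(k_s-1)^b$ points.

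Suppose that $s\ge2$ and $k_s\le2Cn$. By (2) and $k_s>\kappa\ell/4\to\infty$, the box $W$ has probability at least
$$(1-o(1))\,\frac{(k_s/(2Cn))^a}{v(2/\kappa+3D/2)} .$$
It is missed with probability at most $n^{-(d+1)+o(1)}$, which suffices for the union bound over synapses and phases. The remaining phases have $s=O(1)$. There (4) applies, since the sides of $W$ are at least as long as before. □

*Proof of (b).* Here $c'=16\cdot786$ and $c''=16\cdot822$. Put $t=r-6$, so that $k_t$, $k_{t-1}$ and $k_{t-2}$ tend to $2$, $4$ and $8$ from below.

We first show that, with high probability, all synapses $(i,j)$ with $|j-f|<31k_s$ are live after each phase $s<t$. Assume this for $s-1$. A sample activating such a synapse has error below $31.5k_s<\hat L_s$, so it is rewarded. Its output bump stays at distance less than $32k_s\le n/2$ from $f$, so it is not cut off and only live synapses are activated. By (2) and $N_1=64k_1$, we have $N_s\le137k_s+1$. As in Step 2, one sample activates the synapse with probability at least
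$$\Big(\frac{k_s}{2n}\Big)^4\frac{k_s-1}{137k_s+1}.$$
The synapse is therefore pruned with probability at most $e\,n^{-786(k_s-1)/(137k_s+1)}$. For $s\le t-2$ this is $O(n^{-5.01})$, and there are $n^5$ synapses. For $s=t-1$ it is $O(n^{-4.2})$, and only $O(n^4)$ synapses are concerned. A union bound proves the claim.

From phase $t$ on, bumps are single neurons. In phase $t$, the claim gives each input at least $247$ possible outputs, all equally likely. Since $M_t\le(822+o(1))n^4\log n$ and $822/247<3.4$, each of the $n^4$ synapses $(x,f)$ is missed with probability at least $n^{-3.4}$ for large $n$.

These events are pairwise negatively correlated, because no sample activates two synapses and $1-p-q\le(1-p)(1-q)$. The number of missed synapses thus has mean at least $n^{0.6}$ and variance at most its mean. By Chebyshev's inequality, some synapse $(x,f)$ is pruned with high probability. Phase $T$ rewards only the output $f$, so it prunes all other synapses of $x$. Hence $x$ ends silent, unless a silent input has already stopped the run. □
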